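# One fixed rule to compute every generalized chi-square tail probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a single quadrature rule, with fixed nodes and fixed positive weights, gives the tail probability of every generalized chi-square distribution at every point, with a guaranteed relative error. An error of $10^{-6}$ needs 79 terms, whatever the dimension, the signs of the weights, the non-centralities or the distance into the tail. An error of $\epsilon$ needs $O(\ln^2(1/\epsilon))$ terms, and this order is optimal among fixed rules of the same form. Each term comes from a complex root. Given the real saddlepoint, the number of Newton steps needed to find these roots depends only on $\epsilon$. The same guarantee holds for the pdf when the weights have one sign. With mixed signs and at least three degrees of freedom, the pdf bound also involves one ratio of weights. All bounds are for exact arithmetic. They follow from a conformal change of variable that turns every such distribution's moment generating function into that of a product of two normals.

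## 1 Introduction

A quadratic function of a multinormal vector has a generalized chi-square distribution. In the notation of Das [1], it can be written
$$\tilde\chi=\sum_j w_j\,\chi'^2_{k_j,\lambda_j}+sz+m,$$
where the non-central chi-squares and the standard normal $z$ are independent. We take the $w_j$ distinct and non-zero, assume $\tilde\chi$ is not constant, and write $d=\sum k_j$. Let $x$ be interior to the support. Flipping the distribution if necessary, we take $x$ at or above the mean. We want the tail probability $p=P(\tilde\chi>x)$ and the density $f$ at $x$. These appear as p-values and classification error rates, and are often so small that only their relative error is meaningful.

Ruben's series [2] requires weights of one sign. The Fourier inversions of Imhof [3] and Davies [4] allow mixed signs, but control only the absolute error. Das [1] added ray-tracing, an inverse FFT and two tail approximations, with a table of which to use for each type and part of a distribution. In the far infinite tails only two of these methods remain, and in table 3 of [1] they disagree by up to 248 orders of magnitude.

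Das observes that ray-tracing outlasts Imhof's method because its contributions are non-negative. But it integrates over a sphere, while Imhof's integral is one-dimensional. Can one method have both advantages, with a number of terms fixed in advance for the whole family, so that no table of cases is needed?

In this paper we show that it can. Let
$$K(t)=\ln E\,e^{t(\tilde\chi-x)}=(m-x)t+\frac{s^2t^2}{2}+\sum_j\left[-\frac{k_j}{2}\ln(1-2w_jt)+\frac{\lambda_jw_jt}{1-2w_jt}\right],$$
extended to complex $t$ with principal logarithms. On the real interval $I$ where all $1-2w_jt>0$, $K$ is strictly convex and tends to $+\infty$ at both ends. Its minimizer is the saddlepoint $t_0\ge0$. Put $\rho=e^{K(t_0)}$ and $\sigma^2=K''(t_0)$.

For $y>0$, let $t(y)$ be the root of $K(t)=K(t_0)-y$ reached by continuation from $t_0$ into the upper half-plane. Section 2 shows that it always exists. For a step $h$ and an integer $J$, define
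$$y_l=\tfrac12\ln(1+e^{2lh}),\qquad c_l=\frac{h\,e^{2lh}}{(1+e^{2lh})^{3/2}},$$
$$\hat p=\frac\rho\pi\sum_{l=-J}^{2J}c_l\arg t(y_l),\qquad \hat f=\frac\rho\pi\sum_{l=-J}^{2J}c_l\operatorname{Im}t(y_l).\tag{1}$$
We call this the *angle rule*. It has $n=3J+1$ terms, all positive.

**Theorem 1.** *Let $0<h\le1$ and $T=2Jh\ge3$, and put*
$$\epsilon_1=270\,h^{-5/2}e^{-\pi^2/h},\qquad \epsilon_2=81(T+2)e^{-T}.$$

*(a) For every generalized chi-square and every $x$ as above, $|\hat p/p-1|\le\epsilon_1+\epsilon_2$.*

*(b) If the $w_j$ have one sign (with any $s$), then also $|\hat f/f-1|\le\epsilon_1+\epsilon_2$.*

*(c) If they have mixed signs and $d\ge3$, then*
$$|\hat f/f-1|\le\epsilon_1+630\,\frac{w_{(2)}}{w_{(3)}}\,(T+4)e^{-T/3},$$
*where $w_{(1)}\ge w_{(2)}\ge\cdots$ lists each $|w_j|$ $k_j$ times.*

Evaluating the bound in (a) gives these settings.

| relative error below | $h$ | $J$ | terms |
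|---|---|---|---|
| $10^{-3}$ | 0.68 | 11 | 34 |
| $10^{-6}$ | 0.44 | 26 | 79 |
| $10^{-9}$ | 0.33 | 45 | 136 |
| $10^{-12}$ | 0.265 | 69 | 208 |

The curve $t(y)$ is the classical path of steepest descent [5]. The closest earlier methods are those of Rice [6] and Helstrom [7], who computed quadratic-form distributions by quadrature on contours through the saddlepoint. Tang [8] constructed the entire path for signed sums of exponentials. Changing variables to match a non-normal generating function is an idea of Wood, Booth and Butler [9], who used it for approximations. Importance sampling achieves bounded relative error in the left tail of a fixed positive form [10]. See [11] for a recent survey. We know of no earlier relative error bound for a fixed rule that is uniform over all parameters and all $x$.

We first derive a canonical form for $K$. Then we prove Theorem 1 and show how to find the roots. Finally we compare the rule with all other rules of its form, and with ray-tracing.

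## 2 Mapping to a product of two normals

Write $H(\zeta)=K(t_0+\zeta)-K(t_0)$, and consider first the example
$$\tilde\chi=\frac{z_1^2}{2(1+r)}-\frac{z_2^2}{2(1-r)},\qquad 0\le r<1,\quad x=0.\tag{2}$$
Here $t_0=r$, and $H$ equals
$$\Lambda(W)=-\tfrac12\ln(1-W^2),$$
the cumulant generating function of the product $z_1z_2$. It is analytic on the slit plane $D=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big)$. Every other case can be mapped to this one, over the whole of $D$. Let $\mathbb H$ denote the open upper half-plane.

**Theorem 2.** *There is a one-to-one analytic function $\psi$ on $D$, real on $(-1,1)$ and mapping $\mathbb H$ into $\mathbb H$, with $\psi(0)=0$, $\psi'(0)=1/\sigma$ and $H(\psi(W))=\Lambda(W)$.*

When all $\lambda_j=0$, $e^{-2K}$ is a Laguerre–Pólya function, and this follows from the MacLane–Vinberg comb representation [12]. Non-central terms can create complex saddlepoints, and the main task is to show that these are never in the way.

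*Proof.* **Step 1: if $t\in\mathbb H$ and $K'(t)=0$, then $|\operatorname{Im}K(t)|>\pi/2$.**

Put $b_j=1/(2w_j)$ and $\beta_j=\lambda_jb_j/2$. Up to a real affine function, $K$ equals
$$\frac{s^2t^2}2+\sum_j\left[-\frac{k_j}2\ln\Big(1-\frac t{b_j}\Big)+\frac{\beta_j}{b_j-t}\right].$$
Let $v=\operatorname{Im}t$ and $\alpha_j=-\arg(b_j-t)\in(0,\pi)$. Then $1/(b_j-t)=e^{i\alpha_j}\sin\alpha_j/v$, and $\alpha_j$ decreases as $b_j$ increases. We have
$$0=\operatorname{Im}K'(t)=s^2v+\sum_j\left[\frac{k_j\sin^2\alpha_j}{2v}+\frac{2\beta_j\sin^3\alpha_j\cos\alpha_j}{v^2}\right].$$
So $\beta_j\cos\alpha_j<0$ for some $j$, which means that $b_j$ lies between $0$ and $\operatorname{Re}t$. This step does not use the sign of $t_0$, so by reflection we may assume $0<b_j<\operatorname{Re}t$.

Let $b_1$ be the smallest positive $b_j$. Then $\alpha_1>\pi/2$, so $\tau=-\tan\alpha_1>0$. Define
$$L(\alpha)=\alpha-\sin\alpha\cos\alpha+\tau\sin^2\alpha,\qquad L'(\alpha)=2\sin^2\alpha\,(1+\tau\cot\alpha).$$
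This function rises from $L(0)=0$ until $\alpha_1$, then falls to $L(\pi)=\pi$.

Since $K'(t)=0$, we may write $\operatorname{Im}K$ as $\operatorname{Im}K-v\operatorname{Re}K'+\tau v\operatorname{Im}K'$. The affine part drops out, leaving
$$\operatorname{Im}K(t)=\tau s^2v^2+\sum_j\left[\frac{k_j}2\big(L(\alpha_j)-\pi\mathbf 1_{b_j<0}\big)+\frac{\beta_j\sin^2\alpha_j}{v}L'(\alpha_j)\right].$$
If $b_j>0$, then $\alpha_j\le\alpha_1$, so $L(\alpha_j)$, $L'(\alpha_j)$ and $\beta_j$ are all non-negative. If $b_j<0$, then $\alpha_j>\alpha_1$, so $L(\alpha_j)\ge\pi$, $L'(\alpha_j)\le0$ and $\beta_j\le0$. Every term is therefore non-negative, and $j=1$ contributes at least $L(\alpha_1)/2>\pi/2$.

**Step 2: $H$ covers a slit strip.**

$\Lambda$ maps $\mathbb H$ conformally onto
$$\Omega=\{\kappa:|\operatorname{Im}\kappa|<\pi/2\}\setminus[0,\infty).$$
Let $U=\{\zeta\in\mathbb H:H(\zeta)\in\Omega\}$. By step 1, $H:U\to\Omega$ is a local homeomorphism. It is also proper, because $H$ has no limiting value in $\Omega$ at any boundary point of $\mathbb H$:

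- On $I-t_0$, $H$ is real and non-negative.
- At the singular points $b_j-t_0$, $|H|\to\infty$.
- At all other real points, $\operatorname{Im}H$ is a non-zero multiple of $\pi/2$.
- At infinity $|H|\to\infty$, since its leading term is quadratic, linear or $-\frac d2\ln|\zeta|$.

A proper local homeomorphism is a covering map.

**Step 3: lifting.**

The function $\operatorname{sign}(\zeta)\sqrt{1-e^{-2H(\zeta)}}$ maps $I-t_0$ onto $(-1,1)$. It is real-analytic with positive derivative, equal to $\sigma$ at $0$. Its inverse $\psi$ extends to a thin complex neighbourhood of $(-1,1)$, and maps the upper half of that neighbourhood into $U$. There it is a lift of $\Lambda$ through the covering.

Since $\mathbb H$ is simply connected, the lift continues to all of $\mathbb H$. It is one-to-one there because $\Lambda$ is. Schwarz reflection extends it to $D$. ∎

A function with these mapping properties has the Nevanlinna–Loewner representation [13, §V.4]
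$$\sigma\psi(W)=\int_{-1}^1\frac{W}{1-cW}\,\nu(dc)\tag{3}$$
for some probability measure $\nu$. Our path is $t(y)=t_0+\psi(iY)$, where $1+Y^2=e^{2y}$. Hence
$$|t(y)-t_0|\le\frac Y\sigma,\qquad \operatorname{Im}t(y)\ge\frac{Y}{\sigma(1+Y^2)}.\tag{4}$$

## 3 The angle rule

### 3.1 How fast the path grows

Put $a_j=1/(b_j-t_0)$. Since $H(0)=H'(0)=0$, we can subtract the constant and linear parts from each term of $H$, which gives
$$H(\zeta)=\int\frac{\zeta^2}{1-a\zeta}\,\mu(da).$$
The positive measure $\mu$ is the sum of:

- a mass $s^2/2$ at $0$;
- for each $j$, a density $k_j|a|/2$ between $0$ and $a_j$;
- for each $j$, a mass $\lambda_ja_j^2/(2-4w_jt_0)$ at $a_j$.

Its total mass is $\sigma^2/2$, so $|a_j|\le\sqrt2\,\sigma$.

Let $a_+$ and $a_-$ be the largest $|a_j|$ among the positive and the negative weights respectively, or $0$ if there are none. Let $a_0=\min(a_+,a_-)$. Every negative $b_j$ is farther than $t_0$ from $t_0$, so $t_0\le1/a_0$.

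Now take the point $\zeta=t(y)-t_0=Re^{i\phi}$, where $H(\zeta)=-y$. The imaginary part of $H/\zeta$ gives
$$y=\int\frac{R^2\,\mu(da)}{|1-a\zeta|^2}.\tag{5}$$
Dividing this measure by $y$ makes it a probability distribution for $a$. The imaginary part of $H/\zeta^2$ shows that $b=aR$ then has mean $M=2\cos\phi$. Averaging $|1-a\zeta|^2=1-Mb+b^2$, we get
$$\sigma^2R^2=2y\,(1+\operatorname{Var}b).\tag{6}$$
In particular $R\to\infty$ as $y\to\infty$.

Suppose $a_-R\le1$, and write $S=\sigma R$. Then $-1\le b\le\sqrt2S$, so
$$\operatorname{Var}b\le(M+1)(\sqrt2S-M)\le3\sqrt2S+\tfrac14.$$
By (6), $S^2\le y(6\sqrt2S+\tfrac52)$, which forces $S\le8.5y+0.3$. The case $a_+R\le1$ is symmetric. If instead $a_0R>1$, the path crossed the radius $1/a_0$ at some smaller $y$. So in all cases
$$\sigma\min(R,1/a_0)\le8.5y+0.3.\tag{7}$$

### 3.2 Two positive integrals

We next show that
$$p=\frac\rho\pi\int_0^\infty e^{-y}\arg t(y)\,dy,\qquad f=\frac\rho\pi\int_0^\infty e^{-y}\operatorname{Im}t(y)\,dy.\tag{8}$$
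For $f$ we exclude the one case $s=0$, $x=m$, $d=2$ with opposite signs, where the density is infinite.

For $t_0>0$, Fourier inversion gives the improper integrals
$$p=\frac1\pi\operatorname{Im}\int_{t_0}^{t_0+i\infty}e^{K(t)}\frac{dt}t,\qquad f=\frac1\pi\operatorname{Im}\int_{t_0}^{t_0+i\infty}e^{K(t)}dt.$$
Join this vertical line to $t(y)$ by an arc of $|\zeta|=R$ in $\mathbb H$, and let $y\to\infty$.

If $s\ne0$, then $H=s^2\zeta^2/2+O(R)$. So $\phi\to\pi/2$, and the integrands are exponentially small on the arc.

If $s=0$, then $H=(m-x)\zeta-\frac d2\ln R+O(1)$. When $x\ne m$, the equation $H=-y$ keeps $\operatorname{Im}\zeta$ bounded, and makes $(m-x)\operatorname{Re}\zeta$ negative for large $R$. Jordan's lemma then bounds the arc integrals by $O(R^{-d/2})$. When $x=m$, they are $O(R^{-d/2})$ for $p$, and $O(R^{1-d/2})$ for $f$, where $d\ge3$.

So we may integrate along the path instead, where $e^K=\rho e^{-y}$. The same estimates give $e^{-y}\operatorname{Im}t(y)\to0$ outside the excluded case. Integration by parts now gives (8). If $t_0=0$, the inversion formula for $p$ has an extra $\frac12$, which cancels the boundary term from $\arg t(0+)=\pi/2$.

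### 3.3 Computing the cdf

Substitute $Y=e^u$, so that
$$e^{-y}dy=g(u)\,du,\qquad g(u)=e^{2u}(1+e^{2u})^{-3/2}.$$
Then (1) is the trapezoidal rule in $u$, cut off outside $[-T/2,T]$. We bound the two resulting errors in turn.

**Discretization.** Both integrals in (8) have the form $\int g(u)A(ie^u)\,du$, with $A=\arg(t_0+\psi)$ or $A=\operatorname{Im}\psi$. By Theorem 2, $A$ is a positive harmonic function on $\mathbb H$.

By Herglotz's theorem, $A(iY)$ is therefore a positive mixture of the kernels $Y/(Y^2+c^2)$, $c\in\mathbb R$, plus a non-negative multiple of $Y$. That multiple is zero, because the integral is finite. So it suffices to bound the relative error for each function
$$F(u)=\frac{e^{3u}}{(1+e^{2u})^{3/2}(c^2+e^{2u})}.$$

$F$ is analytic for $|\operatorname{Im}u|<\pi/2$. For real $u$ and $|\beta|<\pi/2$ we have $|c^2+e^{2u+2i\beta}|\ge(c^2+e^{2u})\cos\beta$, so
$$|F(u+i\beta)|\le F(u)/\cos^{5/2}\beta.$$

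We use the standard trapezoidal bound [14, Theorem 5.1]. If a function is analytic and decays uniformly in the strip $|\operatorname{Im}u|<\beta$, and its absolute integral along each horizontal line is at most $B$, then the infinite trapezoidal sum has error at most $2B/(e^{2\pi\beta/h}-1)$.

Take $\beta=\pi/2-0.4h$, so that $\cos\beta\ge0.389h$. The relative error is then at most
$$\frac{2}{(0.389h)^{5/2}\,(e^{\pi^2/h-0.8\pi}-1)}\le\epsilon_1.$$
This holds for both $p$ and $f$.

**Truncation.** We need to compare each omitted term with $p$ itself. Since $\arg t\ge\operatorname{Im}t/|t|$, (4) and (8) give
$$p\ge\frac\rho\pi\int_0^\infty\frac{Y^2\,dY}{(1+Y^2)^{5/2}(\sigma t_0+Y)}\ge\frac{\rho}{3\pi(\sigma t_0+2)}.\tag{9}$$
The second step is Jensen's inequality for the probability density $3Y^2(1+Y^2)^{-5/2}$, whose mean is 2.

In the other direction, $t_0\arg t\le\pi\min(R,t_0)$, because $\arg t\le\arcsin(R/t_0)$ when $R\le t_0$. Combining this with (7), $t_0\le1/a_0$ and $\arg t\le\pi$ gives
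$$(\sigma t_0+2)\arg t\le\pi(8.5y+2.3).$$
Together with (9), all the parameters cancel:
$$\frac\rho\pi\arg t(y)\le(81y+22)\,p.\tag{10}$$

For $u\le-T/2$ we have $g\le e^{2u}$ and $y\le0.025$. For $u\ge T$ we have $g\le e^{-u}$ and $y\le u+0.002$. Bounding monotone sums by integrals, the omitted terms total at most $p$ times
$$\int_{-\infty}^{-T/2}25e^{2u}du+\int_T^\infty(81u+23)e^{-u}du\le\epsilon_2.$$
This proves Theorem 1(a). ∎

Choosing $h=\pi/\sqrt{2J}$ makes both exponents equal to $T$. A relative error $\epsilon$ is then reached with
$$n=\Big(\frac{3}{2\pi^2}+o(1)\Big)\ln^2\frac1\epsilon\tag{11}$$
terms. The other side of the cdf is also controlled, since (9), applied to $-\tilde\chi$ at its mean, gives $1-p\ge1/(6\pi)$.

### 3.4 Computing the pdf

Only the truncation remains to be bounded. From (4) and (8), $f\ge\rho/(3\pi\sigma)$, so
$$\frac\rho\pi\operatorname{Im}t(y)\le3\sigma R\,f.\tag{12}$$
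If the weights have one sign, then $a_0=0$, and (7) gives $3\sigma R\le81y+22$. The calculation after (10) then proves (b).

For mixed signs and $d\ge3$, put $\eta=w_{(2)}/w_{(3)}\ge1$. The interval $I$ has length $1/a_++1/a_-\le2/a_0$. One of its ends comes from a weight of size at most $w_{(2)}$, so $1/(2w_{(2)})\le2/a_0$. Each of the three largest weights, counted with multiplicity, therefore satisfies
$$\frac1{|a_j|}\le t_0+\frac1{2w_{(3)}}\le\frac{3\eta}{a_0}.$$
Keeping only their densities in (5), we find
$$y\ge\frac32\int_0^{a_0R/(3\eta)}\frac{b\,db}{(1+b)^2}\ge\frac32\Big(\ln\frac{a_0R}{3\eta}-1\Big).$$
Since $R=\min(R,1/a_0)\max(1,a_0R)$, (7) now gives
$$\sigma R\le3e\,\eta\,(8.5y+0.3)\,e^{2y/3}.$$

Using (12) and $g\le e^{-y}$, the terms with $u>T$ contribute a relative error of at most
$$208\,\eta\int_T^\infty(u+0.04)e^{-u/3}du=624\,\eta\,(T+3.04)e^{-T/3}.$$
By (4) and (12), the terms with $u<-T/2$ contribute at most $e^{-3T/2}$. This proves (c). ∎

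Some dependence on the weights is unavoidable in (c). Take $\tilde\chi=z_1z_2+\delta z_3^2$ at its mean, and let $\delta\to0$. The density tends to infinity, because that of $z_1z_2$ has a logarithmic pole at $0$. But $\rho=1$ and $\sigma\to1$, so by (4) any fixed finite sum for $\hat f$ stays bounded.

### 3.5 Finding the roots

The equation $H(\zeta)=-y$ can have several roots, so we must show that Newton's method follows the right one.

By Theorem 2, $H$ has a one-to-one inverse branch $Z=\psi\circ\Lambda^{-1}$ on $\Omega$. The disc about $-y$ of radius $r_y=\min(y,\pi/2)$ lies in $\Omega$. Say that $\zeta$ is *$\delta$-close at level $y$* if $\zeta=Z(\kappa)$ for some $\kappa$ with $|\kappa+y|\le\delta r_y$.

**One step.** If $\zeta$ is $\delta$-close with $\delta\le1/8$, then $\zeta-(H(\zeta)+y)/H'(\zeta)$ is $4\delta^2$-close.

To see this, normalize $Z$ on the disc as
$$G(\omega)=\frac{Z(-y+r_y\omega)-Z(-y)}{r_yZ'(-y)}=\omega+\sum_{k\ge2}G_k\omega^k.$$
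This is one-to-one for $|\omega|<1$, so $|G_k|\le k$ by de Branges' theorem [15]. The Newton step replaces $G(\omega)$ by $G(\omega)-\omega G'(\omega)$, whose modulus is at most $2\delta^2/(1-\delta)^3\le3\delta^2$.

By Koebe's growth theorem [16], the image of $|\omega|<\delta'$ contains the disc about $0$ of radius $\delta'/(1+\delta')^2$. For $\delta'=4\delta^2\le1/16$ this radius exceeds $3\delta^2$, as required.

**Starting.** If $Y\le e^{-4}$, then $iY/\sigma$ is $\frac1{16}$-close.

Indeed (3) gives $|\sigma\psi(W)-W|\le|W|^2/(1-|W|)$, which is less than $Y/50$ on the circle $|W-iY|=Y/50$. By Rouché's theorem, $\psi(W)=iY/\sigma$ for some $W$ inside it. Then $|W^2+Y^2|\le0.0404\,Y^2$, so $|\Lambda(W)+y|<y/16$.

**Advancing.** We have $dy/du=1-e^{-2y}\le2r_y$, and $r_y$ is non-decreasing. So if $u$ increases by at most $1/32$, a $\frac1{16}$-close point is still $\frac18$-close at the new level. One Newton step makes it $\frac1{16}$-close again.

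Start at $u=\min(-T/2,-4)$, advance through all the nodes, and take $q$ extra steps at each. This leaves $4\delta\le4^{-2^q}$. Both $\arg(t_0+Z)$ and $\operatorname{Im}Z$ are positive harmonic functions on $\Omega$. By Harnack's inequality, each term of (1) then has relative error at most $2\delta/(1-\delta)\le4\delta$. Counting the steps, we have proved:

**Theorem 3.** *Given $t_0$, at most $80+48T+(q+1)n$ Newton steps produce $\hat p$ and $\hat f$ to relative error $4^{-2^q}$, for all parameters and all $x$.*

Each step evaluates $K$ and $K'$ once. So after one real convex minimization, any tail probability costs $O\big(\ln^2(1/\epsilon)\ln\ln(1/\epsilon)\big)$ evaluations, with an absolute constant.

## 4 Comparing the methods

### 4.1 Against all fixed angle rules

Better nodes and weights could improve the constant in (11), but by no more than a factor of six. The proof adapts the Blaschke-product argument of Newman [17] and Andersson [18].

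**Theorem 4.** *Fix any $n$ nodes $y_l>0$ and real weights $c_l$. If $\frac\rho\pi\sum_l c_l\arg t(y_l)$ has relative error at most $\epsilon$ for all the distributions (2), then*
$$\epsilon\ge\frac{e^{-2\pi\sqrt n}}{4\sqrt n}.$$

*Proof.* Define the error functional
$$\mathcal E(A)=\int_0^\infty A(y)e^{-y}dy-\sum_l c_lA(y_l).$$
In example (2) the angle is $\theta_r=\arg(r+iY)\le\pi/2$, so $|\mathcal E(\theta_r)|\le\pi\epsilon/2$. We combine these angles into a non-negative function that vanishes at every node.

Let $\xi=\sqrt{1-e^{-2y}}$, with values $\xi_l$ at the nodes, and put
$$B(\xi)=\frac1{1+\xi}\prod_l\Big(\frac{\xi_l-\xi}{\xi_l+\xi}\Big)^2.$$
This is bounded and analytic for $\operatorname{Re}\xi\ge0$. With $\alpha=r/\sqrt{1-r^2}$, we have $\operatorname{Re}B(i\alpha)=\gamma(r)/\sqrt{1+\alpha^2}$, where
$$\gamma(r)=\cos\Big(\arctan\alpha+4\sum_l\arctan\frac\alpha{\xi_l}\Big).$$
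As $r$ runs from 0 to 1, $\gamma$ goes from 1 to 0 with total variation $4n+1$.

Poisson's formula, the substitution from $\alpha$ to $r$, and integration by parts give in turn
$$e^{-y}B(\xi)=\frac2\pi\int_0^\infty\frac{e^{-y}\,\xi\operatorname{Re}B(i\alpha)}{\xi^2+\alpha^2}\,d\alpha=\frac2\pi\int_0^1\frac{Y\gamma(r)}{Y^2+r^2}\,dr=\frac2\pi\Big(\theta_0+\int_0^1\theta_r\,d\gamma\Big).$$
Apply $\mathcal E$. Since $B$ vanishes at the nodes and $e^{-2y}dy=\xi\,d\xi$,
$$\int_0^1\xi B(\xi)\,d\xi\le(4n+2)\epsilon.$$

Now put $\xi=e^{-v}$ and $\xi_l=e^{-v_l}$, and keep only $0<v<V$. Each squared factor of $B$ becomes $\tanh^2((v-v_l)/2)$, whose logarithm is negative and integrates to $-\pi^2$ over the real line. By Jensen's inequality the left side is at least $\frac V2\exp(-V-\pi^2n/V)$. Taking $V=\pi\sqrt n$ proves the claim. ∎

### 4.2 Against ray-tracing

Ray-tracing [1, 19] writes $\tilde\chi$ as a quadratic of a standard normal vector, with matrix $\mathbf Q_2$. Its Monte-Carlo version averages the exact probabilities on $N$ uniformly random lines through the origin. No fixed $N$ has a guarantee like Theorem 1, and in the far tail we can say exactly what happens instead.

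Suppose $s=0$, $d\ge3$, and the largest weight $w_*>0$ has $k_*=2$ degrees of freedom. Up to flipping, this covers all three of the prominent disagreements in table 3 of [1].

As $x\to\infty$ we have $\ln p\sim-x/(2w_*)$. The upper bound is Chernoff's, and the lower bound follows by keeping the other terms bounded.

On a line with unit direction $\mathbf e$, the quadratic has leading coefficient $q_2=\mathbf e'\mathbf Q_2\mathbf e$. If $q_2>0$, it reaches $x$ at distances asymptotic to $\sqrt{x/q_2}$, so the log of the probability on that line is asymptotic to $-x/(2q_2)$. If $q_2<0$, that probability is eventually zero. Hence for fixed rays,
$$\lim_{x\to\infty}\frac{\ln\hat p_{\rm ray}}{\ln p}=\frac{w_*}{\max q_2},$$
where the maximum is over the rays, and the limit is $+\infty$ if it is negative.

The $d-2$ coordinates of $\mathbf e$ that do not belong to $w_*$ are uniform in the unit ball. The event $q_2\ge(1-\delta)w_*$ is an ellipsoid in these coordinates, and lies inside the ball when $\delta\le\min_{j\ne*}(1-w_j/w_*)$. For such $\delta\in(0,1)$, its volume gives
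$$P\left(\lim_{x\to\infty}\frac{\ln\hat p_{\rm ray}}{\ln p}>\frac1{1-\delta}\right)=\Big[1-\delta^{d/2-1}\prod_{j\ne*}\big(1-w_j/w_*\big)^{-k_j/2}\Big]^N.$$

So the ray estimate has the wrong exponent, by a fraction that shrinks only as $N^{-2/(d-2)}$. Table 3 of [1] does not state its $N$. With $N=10^6$, a value used elsewhere in that paper, we get the following.

| distribution in [1] | $d$ | median limiting ratio | reported ratio of logs, ray to tail |
|---|---|---|---|
| 7 | 24 | 1.22 | 1.19 |
| 8 | 24 | 1.37 | 1.31 |
| 12 | 34 | 1.54 | 1.46 |

The reported values are at finite $x$, so exact agreement is not expected. The comparison supports Das's suggestion that the discrepancies come from rays missing the relevant directions.

### 4.3 With unequal-covariance multinormals

The discriminability index of two equally likely classes is $d'=-2\Phi^{-1}(p_e)$, where $p_e$ is the Bayes error [19]. In [1], large values could be checked only for equal covariances, against the Mahalanobis distance. The angle rule supplies a reference value for any two distinct non-singular multinormals $a$ and $b$.

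Their log-likelihood ratio $\ell=\ln(f_b/f_a)$ is a generalized chi-square under each class, with negative mean under $a$ and positive mean under $b$. So both terms of
$$p_e=\tfrac12P_a(\ell>0)+\tfrac12P_b(\ell<0)$$
are tail probabilities, and Theorem 1(a) gives $p_e$ to relative error $\epsilon=\epsilon_1+\epsilon_2$.

Mills' inequality $\Phi(-z)\le\Phi'(z)/z$ shows that $d'^2$ changes at most 8 times as fast as $\ln p_e$. So if $\epsilon<1$ and $\hat p_e\le\frac12$,
$$|\hat d'^2-d'^2|\le\frac{8\epsilon}{1-\epsilon},$$
in any dimension and at any separation.

## 5 Conclusion

We mapped the moment generating function of every generalized chi-square distribution conformally onto that of a product of two normals. Under this map the tail probability and the density become averages of positive harmonic functions, and one trapezoidal rule computes them all. For tail probabilities the relative error is bounded uniformly over the whole family, the number of terms has the optimal order among fixed angle rules, and the roots can be found with uniformly bounded work once the saddlepoint is known.

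These results assume exact arithmetic, and we have not reported a software implementation. Questions that remain are: i.) how rounding errors and an inexact saddlepoint affect the bounds, ii.) what the best constant in (11) is, between $1/(4\pi^2)$ and $3/(2\pi^2)$, and iii.) how many terms can be saved by letting the nodes depend on the distribution.
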